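# When Unbalanced Sample Sizes Help: Minimax Bounds for One-Shot Aggregation of Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the one-shot protocol of Garin, Evgeniou and Vayatis, each of $m$ nodes reports its empirical risk minimizer and its sample size $n_i$. We ask how far their error bounds can be improved if the server may apply any function to these messages. We keep their setting (i.i.d. data, convex loss, locally Lipschitz Hessian, fourth moments) and add a nondegenerate gradient covariance. Put $N=\sum_i n_i$, $n=N/m$ and $V=\sum_i(n_i-n)^2$. In fixed dimension $d\ge2$, when all sizes are within a constant factor of $n$ and $m=O(n^2)$, we prove that the minimax mean squared error has order
$$\frac1N+\frac1{n^2}\Big(1+\frac V{n^3}\Big)^{-4/(d+6)}.$$
In this range, no server improves the rate of averaging when the sizes are equal, while a large spread of sizes allows a polynomial improvement. The improvement disappears in high dimension. For $d\ge2+\log m$, with Hessian fluctuations measured in Frobenius norm, their water-filling weights are minimax up to a dimension-free constant for every list of sample sizes.

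**Keywords:** Federated Learning; One-Shot Aggregation; Minimax Lower Bounds; M-Estimation; Unbalanced Samples

## 1 Introduction

A simple way to learn from data held at several locations is to fit a model at each one and combine the fitted parameters once. Averaging reduces their variance but retains their common bias. With $m$ nodes of $n$ observations each, this gives a mean squared error (MSE) of order at most $1/N+1/n^2$, where $N=mn$. The second term dominates when there are more nodes than observations per node.

In federated learning, the local sample sizes are usually unequal. Garin, Evgeniou and Vayatis (henceforth GEV) extend the bound to this case. They also derive FESC, a weighting scheme that depends only on the sample sizes and drops the smallest nodes. FESC minimizes an upper bound on the error of convex combinations, which leaves two questions open:

1. What is the smallest error that any server can obtain from the same messages, and how does it depend on the imbalance?
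2. When is FESC already optimal?

We answer the first question in fixed dimension $d\ge2$, for comparable sample sizes, $m=O(n^2)$ and nondegenerate gradient noise. Imbalance lowers the optimal error, through the empirical variance of the sample sizes. Although the target is finite-dimensional, the gain has a nonparametric exponent. For the second question, we show that FESC is minimax up to a constant for all sample sizes once $d\ge2+\log m$, under the assumptions of Section 3.

We review earlier work in Section 2 and define the model in Section 3. Section 4 states the theorems, Section 5 treats random sample sizes, and Section 6 proves the theorems.

## 2 Related works

Zhang et al. (2013) proved the bound $O(1/N+1/n^2)$ for equal sample sizes. They also obtained $O(1/N+1/n^3)$ by fitting a second model on each machine, assuming a Lipschitz third derivative. Other remedies change the local estimator (Gu and Chen, 2022) or add a round of communication (Huang and Huo, 2015). We allow neither a change of message nor additional smoothness.

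Most negative results concern particular aggregation rules. Shamir et al. (2014) give lower bounds for averaging and its bias-corrected version under weak curvature. Rosenblatt and Nadler (2016) compute the second-order error of averaging. Tepavčević et al. (2026) determine when sample-size weighting is rate-optimal if the server also holds data. Garin and Quintana (2023) study how the distribution of sample sizes affects the one-shot estimator.

Two lines of work allow arbitrary rules. Liu and Ihler (2014) bound the distance between any combination of local maximum likelihood estimators and the global one. Their result concerns a known curved exponential family and a fixed number of equal samples, and its order is $m/N^2$. Salehkaleybar et al. (2021) obtain dimension-dependent rates for freely designed messages under a bit budget. In our problem, the message is prescribed and has unlimited precision. We know of no earlier result giving the minimax rate for this protocol as a function of the imbalance.

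Several of our ingredients are classical. Comparing sample sizes to remove bias goes back to the jackknife (Quenouille, 1956). Our estimator is motivated by saddlepoint approximations (Daniels, 1954; Field, 1982). The exponent $4/(d+6)$ also occurs in estimating the mode of a density with three derivatives (Tsybakov, 1990). Testing an Edgeworth expansion against smooth functions, so that no density is needed, is an idea found in Götze and Hipp (1978).

## 3 Setup and main assumptions

### 3.1 Federated statistics

A *problem* consists of a set $\Theta\subset\mathbb R^d$, a loss $\ell:\Theta\times\mathcal Z\to\mathbb R_+$ and the law of an observation $Z$. The target $\theta^*$ minimizes $R(\theta)=\mathbb E\,\ell(\theta;Z)$. Node $i$ holds $n_i\ge1$ copies of $Z$, and all copies are independent. It sends $n_i$ and a measurable minimizer $\hat\theta_i$ of its empirical risk over $\Theta$. Write
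$$N=\sum_i n_i,\qquad n=\frac Nm,\qquad V=\sum_i(n_i-n)^2 .$$

**Definition 1** (Minimax risk). An *aggregation rule* is a measurable function $T$ of $\hat\theta_1,\dots,\hat\theta_m$. It may depend on the sample sizes, on $\Theta$ and on $\ell$. We set
$$\mathcal M=\inf_T\ \sup\ \mathbb E\|T-\theta^*\|^2,$$
where the supremum is over the problems satisfying Assumptions 1 to 4 below.

**Main result.** For fixed $d\ge2$, sizes comparable to $n$ and $m=O(n^2)$, the term $n^{-2}$ in the bound for averaging can be divided by $(1+V/n^3)^{4/(d+6)}$. Theorem 1 shows that the resulting bound is the order of $\mathcal M$.

### 3.2 Regularity Assumptions

Norms are Euclidean or operator norms, except for the Frobenius norm $\|\cdot\|_F$. The closed ball of radius $s$ around $\theta$ is $B_s(\theta)$, and $B_s=B_s(0)$. The positive constants $c,C$ may change from line to line. Fix $\kappa\ge10$.

**Assumption 1** (Parameter space). $\Theta$ is compact and convex, $\theta^*$ is unique, and $B_{1/\kappa}(\theta^*)\subset\Theta\subset B_\kappa(\theta^*)$.

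**Assumption 2** (Loss). Each $\ell(\cdot;z)$ is convex and twice differentiable. On $B_{1/\kappa}(\theta^*)$, its Hessian is $L(z)$-Lipschitz with $\mathbb EL(Z)^4\le\kappa^4$, and $\mathbb E\|\nabla\ell(\theta;Z)\|^4\le\kappa^4$.

**Assumption 3** (Risk). The matrix $A=\nabla^2R(\theta^*)$ satisfies $A\succeq I_d/\kappa$. On $B_{1/\kappa}(\theta^*)$, we have $\mathbb E\|\nabla^2\ell(\theta;Z)-\nabla^2R(\theta)\|_F^4\le\kappa^4$.

**Assumption 4** (Nondegeneracy). The matrix $\Gamma=\operatorname{Cov}(A^{-1}\nabla\ell(\theta^*;Z))$ satisfies $\Gamma\succeq I_d/(\kappa d)$.

Assumptions 1 to 3 are those of GEV with a single constant, except that we use the Frobenius norm in Assumption 3. This is immaterial in fixed dimension. It keeps logarithms of $d$ out of the upper bound in Theorem 2, and it does not affect our lower bounds, whose Hessians are deterministic.

Assumption 4 is additional. All our examples satisfy it, and only the upper bounds in Theorem 1 and Corollary 3 need it.

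## 4 Federated Estimation with Arbitrary Aggregation Rules

### 4.1 The Minimax Rate in Fixed Dimension

**Theorem 1.** *Let $d\ge2$ and $K\ge1$. Suppose that $n/K\le n_i\le Kn$ for all $i$ and that $m\le Kn^2$. Then, with constants depending only on $(d,\kappa,K)$,*
$$\mathcal M\asymp\frac1N+\frac1{n^2}\Big(1+\frac V{n^3}\Big)^{-4/(d+6)}.$$
*Algorithm 1 attains this rate without using $\Theta$ or $\ell$.*

The intuition is as follows. A minimizer computed from $k$ observations has approximately a density of the form $k^{d/2}J(\theta)e^{-kI(\theta)}$, where $I$ is minimal at $\theta^*$. The factor $J$ shifts the mode by order $1/k$. One sample size does not suffice to separate $J$ from $I$. Since $J$ does not depend on $k$, a contrast between sample sizes removes this shift.

Set
$$h=(1+V/n^3)^{-1/(d+6)}.$$
Fix a smooth, even probability density $\varrho$ supported in $B_1$, and write $\varrho_r(x)=r^{-d}\varrho(x/r)$. Let $\mathcal G$ be the set of symmetric matrices with spectrum in $[1/(\kappa d),\kappa^4]$, which contains $\Gamma$. Let $C_0$ be a sufficiently large constant depending on $(d,\kappa,K)$.

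**Algorithm 1** (Aggregation by a sample-size contrast)

1. If $V\le C_0n^3$, return $\sum_i n_i\hat\theta_i/N$. Otherwise put $r=h/\sqrt n$.
2. Choose a set $\mathcal J$ of $\lceil m/2\rceil$ nodes, with mean size $n_{\mathcal J}$, such that $V_{\mathcal J}=\sum_{i\in\mathcal J}(n_i-n_{\mathcal J})^2\ge V/3$. The choice uses only the sizes. Let $\mathcal I$ be its complement.
3. Compute $t=\sum_{\mathcal I}n_i\hat\theta_i/\sum_{\mathcal I}n_i$. Let $\hat\Gamma$ be the Frobenius projection onto $\mathcal G$ of $|\mathcal I|^{-1}\sum_{\mathcal I}n_i(\hat\theta_i-t)(\hat\theta_i-t)^\top$.
4. With $\lambda_i=(n_i-n_{\mathcal J})/V_{\mathcal J}$, form
$$\hat S(u)=\sum_{i\in\mathcal J}\lambda_i\,n_i^{-d/2}\varrho_r(u-\hat\theta_i).$$
5. Return $\tilde\theta=t+\Pi_{B_r}\big[\det(2\pi\hat\Gamma)^{1/2}\,\hat\Gamma\,\nabla\hat S(t)\big]$, where $\Pi$ denotes Euclidean projection.

### 4.2 Optimality of the Water-filling Weights

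Order the sizes as $n_{(1)}\ge\dots\ge n_{(m)}$, and define
$$N_j=n_{(1)}+\dots+n_{(j)},\qquad \Phi=\min_{1\le j\le m}\Big(\frac1{N_j}+\frac1{n_{(j)}^2}\Big).$$
The FESC estimator, with its hyperparameter equal to one, is $\hat\theta_{\rm FESC}=\sum_iw_i\hat\theta_i$. Its weights minimize $\sum_i(w_i^2/n_i+w_i/n_i^2)$ over the probability simplex.

**Theorem 2.** *There are constants $c,C$ depending only on $\kappa$ such that, for all $d\ge2$, all $m$ and all sample sizes,*
$$c\,m^{-4/(d-1)}\,\Phi\ \le\ \mathcal M\ \le\ \sup\mathbb E\|\hat\theta_{\rm FESC}-\theta^*\|^2\ \le\ C\,\Phi .$$
*In particular, FESC is minimax up to a constant when $d\ge2+\log m$.*

### 4.3 Discussion

#### 4.3.1 Necessity of the Sample Size Constraint

GEV show that $m=O(n)$ suffices for the centralized rate $1/N$. Under the hypotheses of Theorem 1, this condition is necessary for every rule. Indeed, $V\le\sum_in_i^2\le Kmn^2$, so for $m\ge n$,
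$$N\mathcal M\ge c\,(m/n)^{(d+2)/(d+6)}.$$

#### 4.3.2 Discarding Observations

Suppose all nodes have size $n$, with $n\le m\le n^2$ and $m,n$ even. Theorem 1 gives $\mathcal M\asymp n^{-2}$. If half of the nodes discard half of their data before fitting, the minimax risk becomes of order $n^{-2}(n/m)^{4/(d+6)}$. For $d=2$ and $m=n^2$, it falls from $n^{-2}$ to $n^{-5/2}$.

Convex weights depending only on the sizes cannot obtain this gain. To see this, give the first coordinate the loss $(1+z/2)\theta_1^2/2-z\theta_1+1$ on $[-2,2]$, with $z$ a uniform sign. Use the Gaussian location model from the proof of Lemma 1 in the other coordinates. For a sample of size $k$ with mean sign $\bar z$, the first coordinate of the minimizer is $\bar z-\bar z^2/(2+\bar z)$. Its bias is at most $-1/(3k)$. If all sizes are at most $Kn$, every such weighting has MSE at least $1/(9K^2n^2)$.

## 5 Random Sample Sizes

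The synthetic experiments of GEV use lognormal sample sizes with mean $m^\gamma$. These are not within a constant factor of their mean, but our bounds still determine the rate.

**Corollary 3.** *Fix $d\ge2$ and $\gamma\in[1/2,1]$. Let $n_i=\lceil m^\gamma W_i\rceil$, where the $W_i$ are i.i.d., positive, nonconstant and independent of the data, with $\mathbb EW_1^{2+d/2}<\infty$. Almost surely, as $m\to\infty$, the minimax risk given the sizes satisfies*
$$\mathcal M\asymp m^{-2\gamma-4(1-\gamma)/(d+6)}.$$

**Proof.** Choose a compact interval in $(0,\infty)$ on which the conditional law of $W_1$ has positive variance. Keep the nodes whose $W_i$ lies in it. By the strong law, their number has order $m$, their sizes have order $m^\gamma$, and their sum of squared deviations has order $m^{1+2\gamma}$. Theorem 1 applied to these nodes gives the upper bound.

For the full list of sizes, the strong law gives $n\asymp m^\gamma$, $\sum_i(n_i/n)^{d/2}\le Cm$ and $\sum_i(n_i/n)^{d/2}(n_i-n)^2\le Cmn^2$. Inequality (3) below holds for arbitrary sizes. Taking $r=\tau m^{-(1-\gamma)/(d+6)}/\sqrt n$ there bounds the sum of squared Hellinger distances by $C\tau^4$. For a small constant $\tau$, the same two-point argument gives $\mathcal M\ge cr^4$. ∎

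## 6 Proofs

### 6.1 Proof of Theorem 1

Constants in this subsection depend on $(d,\kappa,K)$ unless stated otherwise. The lemmas are proved in Section 6.3.

#### The lower bound

We use two problems whose curvatures differ in one direction. For $a\in\{1,2\}$, put
$$A_a=\operatorname{diag}(a,1,\dots,1),\qquad \Sigma=\operatorname{diag}\Big(1,\frac1{d-1},\dots,\frac1{d-1}\Big).$$
Let $0<r\le1$. Let $\psi_1,\psi_2$ be smooth functions vanishing outside $B_r$, with
$$\sup\|\nabla^j\psi_a\|\le r^{3-j}/4\qquad(0\le j\le3).\tag{1}$$
Denote the $\mathcal N(0,G)$ density by $\varphi_G$, and define
$$v_a=A_a^{-1}\nabla\psi_a,\qquad F_a(\theta)=\theta+v_a(\theta),\qquad p_{a,k}=\varphi_{\Sigma/k}(F_a)\det\nabla F_a .$$
Finally, put
$$\Lambda_k=\log\frac{p_{1,k}}{p_{2,k}},\qquad \mathcal H_k=\int(\sqrt{p_{1,k}}-\sqrt{p_{2,k}})^2,\qquad \mu_k=\int_{B_r}\varphi_{\Sigma/k}.$$

**Lemma 1.** *For all $d\ge2$ and all sample sizes, the following hold.*

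*(i) Each $F_a$ is a diffeomorphism, and $p_{a,k}$ is a probability density giving mass $\mu_k$ to $B_r$. Moreover,*
$$\mathcal H_k\le2\mu_k,\qquad \mathcal H_k\le\frac14\int_{B_r}\Lambda_k^2\,(p_{1,k}+p_{2,k}).$$

*(ii) If $\sum_i\mathcal H_{n_i}\le1/4$, then $\mathcal M\ge\|F_1^{-1}(0)-F_2^{-1}(0)\|^2/8$.*

*(iii) $\mathcal M\ge1/(8N)$.*

We choose $\psi_1,\psi_2$ so that the densities agree to first order when $k=n$. Consider the operators
$$\mathcal L_a=\frac1a\big(\partial_1^2-n\theta_1\partial_1\big)+\sum_{j=2}^d\big(\partial_j^2-n(d-1)\theta_j\partial_j\big).$$
They satisfy $\mathcal L_a\psi_a=\operatorname{div}v_a-n\langle\Sigma^{-1}\theta,v_a\rangle$. They also commute, because the operators in parentheses act on different coordinates.

Fix a smooth $\zeta$ equal to one on $[0,1/4]$ and to zero on $[1,\infty)$. For $nr^2\le1$, define
$$\Psi(\theta)=b\,r^2\theta_1\theta_2^2\,\zeta(\|\theta\|^2/r^2),\qquad \psi_1=\mathcal L_2\Psi,\qquad\psi_2=\mathcal L_1\Psi .$$
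The function $\Psi$ is $br^5$ times a fixed function of $\theta/r$. Since $nr^2\le1$, condition (1) holds for a small constant $b=b(d)>0$. Commutation gives
$$\mathcal L_1\psi_1=\mathcal L_2\psi_2.\tag{2}$$

On $B_{r/2}$, each $\psi_a$ equals $2br^2\theta_1$ plus a multiple of $\theta_1\theta_2^2$. Its gradient on the first coordinate axis is therefore $2br^2e_1$ in that ball, and (1) implies $2b\le1/4$. Hence $F_a^{-1}(0)=-(2br^2/a)e_1$. The two targets are at distance $br^2$.

On $B_r$ we have $\|v_a\|\le r^2/4$ and $\|\nabla v_a\|\le r/4$. Consequently,
$$\begin{aligned}
\log\frac{p_{a,k}}{\varphi_{\Sigma/k}}
&=-k\langle\Sigma^{-1}\theta,v_a\rangle-\frac k2\langle\Sigma^{-1}v_a,v_a\rangle+\log\det(I_d+\nabla v_a)\\
&=\mathcal L_a\psi_a-(k-n)\langle\Sigma^{-1}\theta,v_a\rangle+O(kr^4+r^2).
\end{aligned}$$
Use (2) and $kr^4\le|k-n|r^3+r^2$ to obtain $|\Lambda_k|\le C(|k-n|r^3+r^2)$. Since $\mu_k\le C(kr^2)^{d/2}$, Lemma 1(i) gives, for every $k\ge1$,
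$$\mathcal H_k\le C\big((k-n)^2r^6+r^4\big)(kr^2)^{d/2}.\tag{3}$$

Take $r=\tau h/\sqrt n$ with $0<\tau\le1$. Under the hypotheses of the theorem,
$$\sum_i\mathcal H_{n_i}\le C\tau^4\Big(\frac{Vh^{d+6}}{n^3}+\frac m{n^2}\Big)\le C\tau^4 .$$
For a small constant $\tau$, Lemma 1(ii) gives $\mathcal M\ge ch^4/n^2$. Together with Lemma 1(iii), this proves the lower bound.

#### The upper bound

Algorithm 1 is translation equivariant, so we assume $\theta^*=0$. Define
$$\xi(z)=-A^{-1}\nabla\ell(0;z),\qquad U(z)=A^{-1}\nabla^2\ell(0;z)-I_d,$$
$$q(\theta;z)=A^{-1}\big(\nabla\ell(\theta;z)-\nabla\ell(0;z)-\nabla^2\ell(0;z)\theta\big),\qquad q(\theta)=\mathbb E\,q(\theta;Z).$$
The assumptions justify differentiation under the expectation. Thus $\xi$ and $U$ are centered, and $\operatorname{Cov}\xi=\Gamma$. On $B_{1/\kappa}$,
$$\|\nabla q(\theta;z)\|\le\kappa L(z)\|\theta\|,\qquad\|q(\theta;z)\|\le\kappa L(z)\|\theta\|^2/2.\tag{4}$$
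For a node of size $k$, let $\hat\theta$ be its minimizer, and let a bar denote its sample average. The next lemma follows the good-event argument of Zhang et al. and GEV.

**Lemma 2.** *Under Assumptions 1 to 3, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C/k^2$ on which*
$$\bar L\le2\kappa,\qquad\hat\theta=\bar\xi-\bar U\hat\theta-\bar q(\hat\theta),\qquad\|\bar\xi\|/2\le\|\hat\theta\|\le2\|\bar\xi\|.\tag{5}$$
*Moreover, $\mathbb E\|\hat\theta\|^4\le C/k^2$, $\mathbb E\|\hat\theta-\bar\xi\|^2\le C/k^2$ and $\|\mathbb E\hat\theta\|\le C/k$. Here $C$ depends only on $\kappa$.*

By Lemma 2, the average in step 1 has MSE at most $C(1/N+1/n^2)$. This settles the case $V\le C_0n^3$.

Assume now that $V>C_0n^3$, and put $r=h/\sqrt n$. Since $V/n^3\le Km/n\le K^2n$, taking $C_0$ large ensures that $n$ exceeds any required constant and that
$$m\ge n,\qquad h^{d+6}\asymp n^3/V\ge c/n,\qquad h^8\ge c/n.\tag{6}$$
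The last inequality uses $d\ge2$.

The set $\mathcal J$ exists. Indeed, for a uniformly random set of size $s=\lceil m/2\rceil$, we have $\mathbb EV_{\mathcal J}=V(s-1)/(m-1)\ge V/3$.

The main analytic step is an expansion whose error is proportional to $h^d$, the order of the probability of a ball of radius $r$.

**Lemma 3.** *In this setting, there are functions $b_1,b_3$ on $B_{1/\kappa}$, independent of $k$, with $|b_1(\theta)|\le C\|\theta\|$ and $|b_3(\theta)|\le C\|\theta\|^3$, such that the following holds for every integer $k\in[n/K,Kn]$. If $f$ is smooth, vanishes outside $B_{2r}$, and satisfies $\|\nabla^jf\|\le C_jr^{-j}$ for all $j\ge0$, then*
$$\mathbb Ef(\hat\theta)=\int f\,\varphi_{\Gamma/k}\,(1+b_1+kb_3)+O(h^d/n).$$
*The implied constant also depends on finitely many $C_j$. In addition, $\mathbb P(\|\hat\theta\|\le2r)\le Ch^d$.*

*Step 1: the contrast.* The coefficients satisfy
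$$\sum\lambda_i=0,\qquad\sum\lambda_in_i=1,\qquad\sum|\lambda_i|\,|n_i-n_{\mathcal J}|=1.$$
By the mean value theorem, every differentiable $G$ on $[n/K,Kn]$ therefore satisfies
$$\Big|\sum\lambda_iG(n_i)\Big|\le\sup|G'|.\tag{7}$$
By (6), Cauchy–Schwarz and $m\le Kn^2$, we also have
$$\sum\lambda_i^2\le\frac3V\le\frac{Ch^{d+6}}{n^3},\qquad\sum|\lambda_i|\le\sqrt{\frac{3m}V}\le\frac{Ch^3}{\sqrt n}.\tag{8}$$

*Step 2: the mean of $\nabla\hat S$.* Fix $u\in B_r$. Put $Q(\theta)=\langle\theta,\Gamma^{-1}\theta\rangle/2$ and $g_0=\det(2\pi\Gamma)^{-1/2}$. Define
$$S_0=g_0\sum\lambda_ie^{-n_iQ},\qquad S_1=g_0\sum\lambda_ie^{-n_iQ}(b_1+n_ib_3).$$
Apply Lemma 3 to the coordinates of $r^{d+1}\nabla\varrho_r(u-\cdot)$. By (8), the total remainder is at most
$$C\sum|\lambda_i|\,n^{-d/2}r^{-d-1}\frac{h^d}n=\frac C{nr}\sum|\lambda_i|\le Cr^2.$$
Hence $\mathbb E\nabla\hat S(u)=(\nabla\varrho_r*(S_0+S_1))(u)+O(r^2)$.

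On $B_{2r}$, the derivative in $k$ of $e^{-kQ}(b_1+kb_3)$ is $O(r^3)$. By (7), $|S_1|\le Cr^3$ there. Since $\int\|\nabla\varrho_r\|\le C/r$, the contribution of $S_1$ is $O(r^2)$.

Next, apply (7) to $ke^{-kQ}-k$ and to $k^2e^{-kQ}$. Their derivatives in $k$ are $O(h^2)$ and $O(n)$ on $B_{2r}$. On that ball,
$$\nabla^2S_0=g_0\sum\lambda_ie^{-n_iQ}\big(-n_i\Gamma^{-1}+n_i^2\Gamma^{-1}\theta\theta^\top\Gamma^{-1}\big)=-g_0\Gamma^{-1}+O(h^2).$$
Both $S_0$ and $\varrho_r$ are even, so $\varrho_r*S_0$ has zero gradient at the origin. Integrating its Hessian from $0$ to $u$ yields
$$\mathbb E\nabla\hat S(u)=-g_0\Gamma^{-1}u+O(h^2\|u\|+r^2).\tag{9}$$

*Step 3: the variance.* Node $i$ contributes only if $\|\hat\theta_i\|\le2r$. Independence, Lemma 3 and (8) give
$$\mathbb E\|\nabla\hat S(u)-\mathbb E\nabla\hat S(u)\|^2\le C\,\frac{h^{d+6}}{n^3}\,n^{-d}r^{-2d-2}h^d=Cr^4.\tag{10}$$

*Step 4: the preliminary estimates.* For independent centered Euclidean vectors, expanding the fourth power gives
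$$\mathbb E\Big\|\sum Y_i\Big\|^4\le3\Big(\sum(\mathbb E\|Y_i\|^4)^{1/2}\Big)^2.\tag{11}$$
With Lemma 2 and $m\ge n$, this implies $\mathbb E\|t\|^4\le C(n^{-4}+(mn)^{-2})\le Cn^{-4}$.

Lemma 2 also shows that $n_i\hat\theta_i\hat\theta_i^\top$ has mean $\Gamma+O(n^{-1/2})$ and bounded second moment. Before projection, the covariance estimate is the average of these matrices over $\mathcal I$, minus $|\mathcal I|^{-1}(\sum_{\mathcal I}n_i)tt^\top$. Projection onto $\mathcal G$ does not increase the distance to $\Gamma$, so $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le C/n$. Since $\mathcal G$ is bounded, the fourth moment obeys the same bound. By Cauchy–Schwarz,
$$\mathbb E\big[\|\hat\Gamma-\Gamma\|^2\|t\|^2\big]\le Cn^{-5/2}.$$

*Step 5: conclusion.* Condition on the nodes in $\mathcal I$, which are independent of $\hat S$. The map $G\mapsto\det(2\pi G)^{1/2}G$ is bounded and Lipschitz on $\mathcal G$. If $\|t\|\le r$, projection onto $B_r$ does not increase the distance to $-t$, so
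$$\|\tilde\theta\|\le C\|\hat\Gamma-\Gamma\|\,\|t\|+C\|\nabla\hat S(t)+g_0\Gamma^{-1}t\|.$$
If $\|t\|>r$, then $\|\tilde\theta\|^2\le4\|t\|^2\le4\|t\|^4/r^2$. Combining these bounds with (9), (10) and Step 4 gives
$$\mathbb E\|\tilde\theta\|^2\le\frac C{n^2}\Big(h^4+n^{-1/2}+\frac1{nh^2}\Big)\le\frac{Ch^4}{n^2}.$$
The last inequality follows from $h^8\ge c/n$. ∎

### 6.2 Proof of Theorem 2

*Upper bound.* As in GEV, Lemma 2 and Jensen's inequality bound the MSE of a convex combination by $C\sum_i(w_i^2/n_i+w_i/n_i^2)$. Giving weight $n_i/N_j$ to each of the $j$ largest nodes makes the sum at most $1/N_j+1/n_{(j)}^2$. FESC minimizes this sum, so its MSE is at most $C\Phi$.

*Lower bound.* Let $\varepsilon=\sqrt{\Phi/2}\le1$, and call a node *large* if $n_i>1/\varepsilon$. If there are $j\ge1$ large nodes, then $2\varepsilon^2=\Phi\le1/N_j+\varepsilon^2$. In all cases,
$$\sum_{i\text{ large}}n_i\le\varepsilon^{-2}.\tag{12}$$

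Put $\tau=10^{-3}m^{-2/(d-1)}$ and $r^2=\tau\varepsilon$. Apply Lemma 1 with
$$\psi_1=\psi_2=\psi,\qquad\psi(\theta)=br^2\theta_1\zeta(\|\theta\|^2/r^2).$$
The derivatives of $x\mapsto\|x\|^2$ have operator norm at most two on $B_1$. Hence (1) holds with an absolute constant $b>0$. We have $F_a^{-1}(0)=-(br^2/a)e_1$, so the targets are at distance $br^2/2$.

The difference $F_1-F_2=\frac12(\partial_1\psi)e_1$ lies in the first coordinate, where $\Sigma$ has variance one. The Jacobians differ by a matrix of rank at most one and norm at most $r/8$. Since $\|(\nabla F_2)^{-1}\|\le4/3$, the ratio of their determinants is within $r/6$ of one. For either value of $a$, it follows that
$$|\Lambda_k|\le kr^2|\langle F_a,e_1\rangle|+kr^4+r.$$
Under $p_{a,k}$, the variable $\langle F_a,e_1\rangle$ has law $\mathcal N(0,1/k)$. Lemma 1(i) gives $\mathcal H_k\le\frac32(kr^4+k^2r^8+r^2)$. Since also $\mathcal H_k\le2$, we obtain $\mathcal H_k\le3(kr^4+r^2)$.

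A large node thus has $\mathcal H_{n_i}\le6\tau n_i\varepsilon^2$. By (12), the large nodes contribute at most $6\tau$ in total.

For the other nodes, $kr^2\le\tau$. Let $Y$ be chi-squared with $d-1$ degrees of freedom. Looking only at the last $d-1$ coordinates and using Chernoff's bound,
$$\mu_k\le\mathbb P\big(Y\le(d-1)\tau\big)\le(e\tau)^{(d-1)/2}\le\frac{\sqrt{e/1000}}m.$$
Therefore $\sum_i\mathcal H_{n_i}\le6\tau+2\sqrt{e/1000}<1/4$. Lemma 1(ii) gives $\mathcal M\ge b^2r^4/32=c\,m^{-4/(d-1)}\Phi$. ∎

### 6.3 Proofs of the lemmas

**Proof of Lemma 1.** (i) Since $\|\nabla v_a\|\le1/4$, the map $F_a$ is an orientation-preserving diffeomorphism. It fixes every point outside $B_r$, so it maps $B_r$ onto itself. The function $p_{a,k}$ is the density of $F_a^{-1}(\bar X)$ for $\bar X\sim\mathcal N(0,\Sigma/k)$.

The two densities agree outside $B_r$ and each gives it mass $\mu_k$. The two bounds follow from $(\sqrt x-\sqrt y)^2\le x+y$ and $(\sqrt x-\sqrt y)^2\le\frac14\max(x,y)\log^2(x/y)$.

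(ii) Let $\Theta$ be the product of $[-2,2]$ and the ball of radius two in $\mathbb R^{d-1}$. For $z=(a,x)$, use the single loss
$$\ell(\theta;z)=\tfrac12\langle\theta-x,A_a(\theta-x)\rangle+\psi_a(\theta)+1.$$
In problem $a$, the observation is $(a,X)$ with $X\sim\mathcal N(0,\Sigma)$. Its target is $F_a^{-1}(0)$, which has norm at most $1/4$.

The Hessian is deterministic and $1/4$-Lipschitz, with spectrum in $[3/4,9/4]$. Since $\mathbb E\|X\|^4\le12$, the gradient has $L^4$ norm at most five on $B_{1/\kappa}(\theta^*)$. Also $\Gamma\succeq\frac{16}{81(d-1)}I_d$. Assumptions 1 to 4 therefore hold.

The unconstrained empirical minimizer is $\theta^\circ=F_a^{-1}(\bar X)$. We claim that $\hat\theta=\Pi_\Theta\theta^\circ$ in both problems. This is clear if $\theta^\circ\in\Theta$. Otherwise $\theta^\circ=\bar X$, and the product structure shows that $\Pi_\Theta\bar X$ minimizes the quadratic part over $\Theta$. This point lies on the boundary, near which $\psi_a$ vanishes. It is thus a local minimizer of the strictly convex empirical risk, and hence its global minimizer.

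The messages are therefore the same function, in both problems, of independent variables with densities $p_{a,n_i}$. The total variation distance between their joint laws is at most $(\sum_i\mathcal H_{n_i})^{1/2}\le1/2$.

We finish with Le Cam's argument. If the targets are at distance $D$, the two squared errors of any estimate sum to at least $D^2/2$. Integrating against the minimum of the two laws shows that the larger risk is at least $D^2/8$.

(iii) On the same $\Theta$, take the loss $\|\theta-x\|^2/2$, with $X\sim\mathcal N(0,\Sigma)$ or $X\sim\mathcal N(e_1/\sqrt N,\Sigma)$. Both problems satisfy the assumptions. The Kullback–Leibler divergence between the full samples is $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$, and the preceding argument applies. ∎

**Proof of Lemma 2.** Let $\hat R$ be the empirical risk, put $\delta=1/(8\kappa^2)$, and define
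$$\mathcal E=\Big\{\bar L\le2\kappa,\quad\|\nabla^2\hat R(0)-A\|\le\frac1{4\kappa},\quad\|\nabla\hat R(0)\|\le\frac\delta{4\kappa}\Big\}.$$
Inequality (11) and Markov's inequality give $\mathbb P(\mathcal E^c)\le C/k^2$. Inequality (11) also gives $\mathbb E\|\bar\xi\|^4+\mathbb E\|\bar U\|_F^4\le C/k^2$.

On $\mathcal E$, we have $\nabla^2\hat R\succeq I_d/(2\kappa)$ throughout $B_\delta$. Hence $\langle\nabla\hat R(\theta),\theta\rangle>0$ when $\|\theta\|=\delta$, and $\hat R$ has a critical point inside the ball. By convexity and local strong convexity, this is its unique minimizer on $\Theta$.

The equation $A^{-1}\nabla\hat R(\hat\theta)=0$ is the identity in (5). We have $\|\bar U\|\le1/4$, and (4) gives $\|\bar q(\hat\theta)\|\le\|\hat\theta\|/8$. These bounds prove the norm comparison in (5). They also give
$$\|\hat\theta-\bar\xi\|\le C\|\bar\xi\|\,(\|\bar U\|+\|\bar\xi\|)\quad\text{on }\mathcal E.\tag{13}$$
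Outside $\mathcal E$, use $\|\hat\theta\|\le\kappa$. The two moment bounds now follow from Cauchy–Schwarz. The bias bound follows because $\mathbb E\bar\xi=0$. ∎

**Proof of Lemma 3.** Write $\varphi=\varphi_{\Gamma/k}$. From (6), we have $nr\ge cn^{3/8}$ and $n^{-2}\le Ch^d/n$. Also $\int_{B_{2r}}\varphi\le Ch^d$.

*Step 1: characteristic functions.* Let $\chi(\omega)=\mathbb Ee^{i\langle\omega,\xi\rangle}$. By the fourth moment bound and Assumption 4, there is a constant $c_0>0$ such that, for $\|\omega\|\le c_0$,
$$\log\chi(\omega)=-\tfrac12\langle\omega,\Gamma\omega\rangle-\tfrac i6\mathbb E\langle\omega,\xi\rangle^3+O(\|\omega\|^4),\qquad|\chi(\omega)|\le e^{-c\|\omega\|^2}.$$

For $\|\omega\|\le c_0k$, put $y=\|\omega\|/\sqrt k$ and $G(\omega)=e^{-\langle\omega,\Gamma\omega\rangle/(2k)}$. Then $\chi(\omega/k)^k=G(\omega)e^w$, where
$$w=-\frac{i\,\mathbb E\langle\omega,\xi\rangle^3}{6k^2}+O(y^4/k),\qquad |w|\le Cy^3/\sqrt k.$$
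After decreasing $c_0$, we have $|w|\le\langle\omega,\Gamma\omega\rangle/(4k)$. Use $|e^w-1-w|\le|w|^2e^{|w|}$ and absorb powers of $y$ into the exponential. This gives
$$\mathbb Ee^{i\langle\omega,\bar\xi\rangle}=G(\omega)\Big(1-\frac{i\,\mathbb E\langle\omega,\xi\rangle^3}{6k^2}\Big)+O(k^{-1}e^{-cy^2}).\tag{14}$$

Similarly,
$$\mathbb E\big[\bar Ue^{i\langle\omega,\bar\xi\rangle}\big]=\mathbb E\big[Ue^{i\langle\omega,\xi\rangle/k}\big]\,\chi(\omega/k)^{k-1}.$$
Since $\mathbb EU=0$ and $\mathbb E[\|U\|\|\xi\|^2]\le C$, the first factor is $\frac ik\mathbb E[\langle\omega,\xi\rangle U]+O(y^2/k)$. The second is $G(\omega)+O(k^{-1/2}e^{-cy^2})$. Thus
$$\mathbb E\big[\bar Ue^{i\langle\omega,\bar\xi\rangle}\big]=\frac ik\,\mathbb E[\langle\omega,\xi\rangle U]\,G(\omega)+O(k^{-1}e^{-cy^2}).\tag{15}$$

The main terms in (14) and (15) are the Fourier transforms of $\varphi(1+\pi_1+k\pi_3)$ and $\varphi P$, respectively, where
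$$\pi_1(\theta)=-\tfrac12\mathbb E[\langle\xi,\Gamma^{-1}\theta\rangle\langle\xi,\Gamma^{-1}\xi\rangle],\qquad\pi_3(\theta)=\tfrac16\mathbb E\langle\xi,\Gamma^{-1}\theta\rangle^3,$$
$$P(\theta)=\mathbb E[\langle\xi,\Gamma^{-1}\theta\rangle U].$$
These homogeneous polynomials have bounded coefficients and do not depend on $k$.

*Step 2: smooth test functions.* Put $\eta=\sqrt{r/n}$, so that $r/\eta=n\eta\ge cn^{3/16}$ and $\eta\le r$. Call a smooth function $g$ *admissible* if it vanishes outside $B_{2r}$ and $\|\nabla^jg\|\le C'_j\eta^{-j}$ for fixed constants $C'_j$. Integration by parts gives $|\hat g(\omega)|\le C_Mr^d(1+\eta\|\omega\|)^{-M}$ for every $M$. We claim that
$$\mathbb Eg(\bar\xi)=\int g\varphi\,(1+\pi_1+k\pi_3)+O(h^d/n),\qquad\mathbb E[\bar Ug(\bar\xi)]=\int g\varphi P+O(h^d/n).\tag{16}$$

Apply Fourier inversion. By (14) and (15), the frequencies $\|\omega\|\le c_0k$ contribute an error of at most $Cr^dk^{d/2-1}\le Ch^d/n$. Elsewhere, the transforms and their main terms are bounded by a constant. The remaining error is at most
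$$C\int_{\|\omega\|>c_0k}|\hat g|\le C_M(r/\eta)^d(n\eta)^{d-M}.$$
For a sufficiently large fixed $M$, this is $O(n^{-2})$. This proves (16).

*Step 3: small balls.* Let $T$ be the sum of any $l\ge k/3$ of the variables $\xi(Z_j)$. Following Esseen (1968), majorize the indicator of the unit ball by $C\prod_j(\sin x_j/x_j)^2$. This function has a bounded, compactly supported Fourier transform. Since $C/r\le c_0k$ for large $n$,
$$\sup_x\mathbb P(\|T/k-x\|\le4r)\le Cr^d\int_{\|\omega\|\le C/r}|\chi(\omega/k)|^l\,d\omega\le Ch^d.\tag{17}$$
In particular, the event $\mathcal S=\{\|\bar\xi\|\le4r\}$ has probability at most $Ch^d$. By (5),
$$\mathbb P(\|\hat\theta\|\le2r)\le\mathbb P(\mathcal S)+\mathbb P(\mathcal E^c)\le Ch^d.$$

Let $\Xi=\sup_{\theta\in B_{4r}}\|\bar q(\theta)-q(\theta)\|$. We next show that
$$\mathbb E[\|\bar U\|^2\mathbf 1_{\mathcal S}]\le Ch^d/n,\qquad\mathbb E[\Xi\,\mathbf 1_{\mathcal S}]\le Ch^dr^2/\sqrt n.\tag{18}$$

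We use the following standard consequence of symmetrization and the sub-Gaussian entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). If $g(0;z)=0$ and $g(\cdot;z)$ is $D(z)$-Lipschitz on $B_s\subset\mathbb R^d$, then
$$\mathbb E\sup_{\theta\in B_s}\Big|\sum_{j\le l}\big(g(\theta;Z_j)-\mathbb Eg(\theta;Z)\big)\Big|\le C_d\,s\,\big(l\,\mathbb ED(Z)^2\big)^{1/2}.$$

Split the sample into two parts, each of size at least $k/3$. By the triangle inequality, each of $\|\bar U\|$ and $\Xi$ is at most the sum of the corresponding contributions of the two parts. Each contribution to $\|\bar U\|$ has second moment at most $C/n$. Each contribution to $\Xi$ has mean at most $Cr^2/\sqrt n$, by the displayed inequality and (4).

Conditionally on either part, (17) applied to the other part bounds the probability of $\mathcal S$ by $Ch^d$. This proves (18).

*Step 4: expansion of the minimizer.* Define
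$$T_f=f(\bar\xi)-\langle\nabla f(\bar\xi),\bar U\bar\xi+q(\bar\xi)\rangle,$$
interpreted as zero when $\bar\xi\notin B_{2r}$. On $\mathcal E\setminus\mathcal S$, both $f(\hat\theta)$ and $T_f$ vanish.

On $\mathcal E\cap\mathcal S$, put $\Delta=\hat\theta-\bar\xi$. By (5) and (13), $\|\hat\theta\|\le8r$ and $\|\Delta\|\le Cr(\|\bar U\|+r)$. Equation (5) also gives
$$\Delta+\bar U\bar\xi+q(\bar\xi)=-\bar U\Delta-\big(\bar q(\hat\theta)-\bar q(\bar\xi)\big)-\big(\bar q(\bar\xi)-q(\bar\xi)\big).$$
By (4), the right side has norm at most $C(\|\bar U\|+r)\|\Delta\|+\Xi$. Taylor's formula for $f$ then yields
$$|f(\hat\theta)-T_f|\le C\big(\|\bar U\|^2+r^2+\Xi/r\big)\quad\text{on }\mathcal E\cap\mathcal S.$$
By (17), (18) and $r\le n^{-1/2}$, this event contributes at most $Ch^d/n$ to the expected difference.

On $\mathcal E^c$, the difference is at most $C(1+\|\bar U\|)\le C(2+\|\bar U\|^4)$. This event contributes $O(n^{-2})$. Hence
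$$\mathbb Ef(\hat\theta)=\mathbb ET_f+O(h^d/n).\tag{19}$$

*Step 5: evaluation of $\mathbb ET_f$.* The functions $f$ and $\theta_j\partial_lf$ are admissible, so (16) evaluates the first two terms of $T_f$.

For the last term, put $q_\eta=\varrho_\eta*q$ on $B_{2r}$. The derivative $\nabla q=A^{-1}\nabla^2R-I_d$ is Lipschitz and $\varrho$ is even. Therefore $\|q_\eta-q\|\le C\eta^2$, and
$$|\langle\nabla f,q_\eta-q\rangle|\le C\eta^2/r=C/n.$$
Replacing $q$ by $q_\eta$ thus costs $O(h^d/n)$, both under the law of $\bar\xi$ and under $\varphi$.

Since $\|\nabla^jq_\eta\|\le C_jr^2\eta^{-j}$ on $B_{2r}$, the function $\langle\nabla f,q_\eta\rangle/r$ is admissible. Also $|\pi_1+k\pi_3|\le Cr$ on that ball. Applying (16) and using $r^2\le1/n$, we get
$$\mathbb E\langle\nabla f(\bar\xi),q(\bar\xi)\rangle=\int\langle\nabla f,q\rangle\varphi+O(h^d/n).$$

Set $v(\theta)=P(\theta)\theta+q(\theta)$. Combining the three terms with (19) gives
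$$\mathbb Ef(\hat\theta)=\int f\varphi\,(1+\pi_1+k\pi_3)-\int\langle\nabla f,v\rangle\varphi+O(h^d/n).$$
Integration by parts proves the stated expansion with
$$b_1=\pi_1+\operatorname{div}v,\qquad b_3=\pi_3-\langle\Gamma^{-1}\theta,v\rangle.$$
These functions do not depend on $k$. They satisfy the required bounds because $\|v(\theta)\|\le C\|\theta\|^2$ and $\|\nabla v(\theta)\|\le C\|\theta\|$. ∎

## 7 Conclusion

Under Assumptions 1 to 4, we have determined how far the guarantees of GEV can be improved in two regimes. For $d\ge2+\log m$, no aggregation rule improves the worst-case order of FESC, whatever the sample sizes. In fixed dimension $d\ge2$, with comparable sizes and $m=O(n^2)$, the minimax rate is $1/N+n^{-2}(1+V/n^3)^{-4/(d+6)}$.

The lower bounds concern nodes that send one minimizer and one sample size. A node that also sent its Hessian would distinguish our two hard problems. These problems depend on the sample sizes, and their derivatives beyond the third are not uniformly bounded, so smoother classes may allow better rates. We have not determined the exact rate for $d=1$, nor the fixed-dimensional rate for $m\gg n^2$, for arbitrary sample sizes, or without Assumption 4.

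## References

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics* 25.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 9.

Field, C. (1982). Small sample asymptotic expansions for multivariate M-estimates. *Annals of Statistics* 10.

Garin, M., Evgeniou, T. and Vayatis, N. A weighting scheme for one-shot federated learning. SSRN 4035732.

Garin, M. and Quintana, G. I. (2023). Incidence of the sample size distribution on one-shot federated learning. *Image Processing On Line* 13.

Götze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 42.

Gu, J. and Chen, S. (2022). Weighted distributed estimation under heterogeneity. arXiv:2209.06482.

Huang, C. and Huo, X. (2015). A distributed one-step estimator. arXiv:1511.01443.

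Liu, Q. and Ihler, A. (2014). Distributed estimation, information loss and exponential families. *NIPS*.

Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika* 43.

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR* 22.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Tepavčević, P., Jakovetić, D. and Savić, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission* 26.

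van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *JMLR* 14.
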